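# Consistent Regression using Redundant Data-Dependent Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covering estimator predicts the sample mean on each cell of the partition generated by a collection of overlapping rules. Margot, Baudry, Guilloux and Wintenberger proved its weak consistency under a *redundancy condition*, which limits the overlap. We determine when this condition can be deleted. For a design with a density on $\mathbb R^d$ and rectangular rules of length at most $k$, it is superfluous if and only if, at almost every point, the rules of length at most $\min(k,d-1)$ containing that point have bounded *lift*. This holds for every density in the plane, and for every bounded density on a cube.

Our main theorem contains the earlier one. It also gives strong consistency, allows unbounded responses and much smaller rules, and needs no rate for the estimator of the noise variance. We complete it with a finite-sample bound, with optimal exponent, in which the overlap does not appear.

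***Keywords:*** Consistency, Nonparametric regression, Data-dependent covering, Redundancy, Strong maximal function.

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with law $Q$ and $\mathbb E Y^2<\infty$. Write
$$Y=g^*(X)+Z,\qquad g^*(X)=\mathbb E[Y\mid X],$$
and let $\mu$ be the law of $X$, called the design. Our only standing assumption is
$$\operatorname{ess\,sup}\,\mathbb E\big[Z^2\mathbf 1_{|Z|>t}\mid X\big]\to0\quad\text{as }t\to\infty.\tag{A1}$$
It holds if $Z$ is independent of $X$, and also if $Z$ is bounded.

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with empirical laws $Q_n$ and $\mu_n$. For $r\subseteq\mathbb R^d$, we write $\mathbb E[\cdot\mid r]$ and $\mathbb V(\cdot\mid r)$ for the mean and variance under $Q$ given $X\in r$. Their empirical versions are $\mathbb E_n$ and $\mathbb V_n$. Put $\bar Y=\mathbb E_n[Y]$, $\bar Y_r=\mathbb E_n[Y\mid r]$ and $\sigma^2(r)=\mathbb E[Z^2\mid r]$, so that
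$$\mathbb V(Y\mid r)=\mathbb V(g^*\mid r)+\sigma^2(r).\tag{1.1}$$
The excess risk of $g$ is $\ell(g)=\int(g-g^*)^2d\mu$. An estimator $g_n$ is weakly consistent if $\ell(g_n)\to0$ in probability, and strongly consistent if this holds almost surely. We write $[y]_L$ for the projection of $y$ on $[-L,L]$.

### 1.1 Estimators generated by quasi-coverings

A *rule* is a nonempty hyperrectangle $r=I_1\times\dots\times I_d$. It *tests* coordinate $j$ if the interval $I_j$ is not $\mathbb R$, and its *length* is the number of tested coordinates. Let $\mathcal H_k$ be the set of rules of length at most $k$.

Let $\mathcal C$ be a finite collection of Borel sets. We denote its union by $c$, and likewise $c_n$ and $c'$ for $\mathcal C_n$ and $\mathcal C'$. Two points of $c$ lie in the same *cell* if they belong to the same members of $\mathcal C$. The cells form a partition $\mathcal P(\mathcal C)$ of $c$, and the covering estimator is
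$$g_{\mathcal C}=\sum_{A\in\mathcal P(\mathcal C):\ \mu_n(A)>0}\bar Y_A\mathbf 1_A .$$
Let $M(\mathcal C)$ and $m(\mathcal C)$ be the maximum and minimum of $\sum_{r\in\mathcal C}\mathbf 1_r$ on $c$.

Margot, Baudry, Guilloux and Wintenberger (2021, Theorem 2.1), hereafter MBGW, proved that $g_{\mathcal C_n}$ is weakly consistent for certain data-dependent collections $\mathcal C_n$. The sets must cover most of the sample. Their empirical variances may exceed an estimate $\sigma_n^2$ of the noise variance only by tolerances governed by $\beta_n,\varepsilon_n\to0$. The generated partitions must have sublinear complexity. These are conditions (A3)–(A5) below. Their theorem further assumes that:

1. $Y$ is bounded, and $Z$ is independent of $X$ with variance $\sigma^2$;
2. the sets lie in a Donsker class and satisfy $\mu_n(r)>n^{-\alpha}$, with $\alpha<1/2$;
3. both $\mu(c_n^c)$ and $|\sigma_n^2-\sigma^2|$ are $O_{\mathbb P}(n^{\alpha-1/2})$;
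4. the *redundancy* $M/m$ is $o_{\mathbb P}(\beta_n^{-2}\wedge n^{1/2-\alpha})$ for the significant sets, and $o_{\mathbb P}(\varepsilon_n^{-2}\wedge n^{1/2-\alpha})$ for the insignificant ones.

### 1.2 Redundancy and interpretability

MBGW measure interpretability by the index $\operatorname{Int}(\mathcal C)$, the sum of the lengths of the rules. A user may wish to minimize this index, or to keep every rule that passes the variance test. Neither choice controls the overlap. This raises the question whether rules that are individually accurate generate an accurate partition, however they overlap.

We show that the answer depends on the design, and we give it exactly for designs with a density (Theorems 2.1 and 2.2). When the answer is positive, requirements 1, 3 and 4 all disappear. In requirement 2, it suffices that the number of observations per rule grow faster than $\log n$. Unbounded responses and strong consistency, both covered here, were left open by MBGW.

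The classical theory of data-dependent partitions requires shrinking cells (Nobel, 1996; Györfi et al., 2002, Chapter 13). The recent bounds of Bettinger et al. (2026) allow overlapping sets from a VC class, but also control the bias through diameters. Scornet et al. (2015) and Klusowski and Tian (2024) avoid shrinkage for trees in additive models. We know of no earlier weakening of the redundancy condition.

Our tools come from the differentiation of integrals. The covering argument adapts the estimate of Solyanik (1993), the coordinatewise iteration of Hagelstein and Parissis (2013), and the selection method of Córdoba and Fefferman (1975). The integrability threshold in Proposition 2.1 is that of Jessen et al. (1935) and Saks (1935). Olshen (2007) used this theory to show that regression trees can fail to converge pointwise under a uniform design. In the present paper the loss is quadratic, and it is the density of the design that must be differentiated.

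Section 2 states the results. Section 3 proves the main theorem and its converse. Section 4 gives an algorithm and two examples. The remaining proofs are in the appendix.

## 2 Consistent prediction based on admissible quasi-coverings

### 2.1 Admissible sequences

Let $\Pi$ be a family of finite collections of disjoint Borel sets. As in MBGW, $\widetilde{\mathcal M}(\Pi)$ is the largest cardinality of a member of $\Pi$. The number $\widetilde\Delta_n(\Pi)$ is the largest number of distinct traces $\{S\cap A:A\in P\}\setminus\{\emptyset\}$, $P\in\Pi$, on a set $S$ of $n$ points. The usual measurability conventions for empirical processes are in force.

**Definition 2.1.** A sequence $(\mathcal C_n)$ of data-dependent finite collections is *admissible* if it satisfies the following four conditions.

* **(A2) Set coverage.** All sets belong to a fixed class $\mathcal B$ and satisfy $\mu_n(r)\ge q_n$, for deterministic $q_n>0$. Either $\mathcal B$ is a VC class and $\zeta_n:=\sqrt{\log n/(nq_n)}\to0$, or $\mathcal B$ is $\mu$-Donsker and $\zeta_n:=1/(\sqrt n\,q_n)\to0$.
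* **(A3) Collection coverage.** $\mu_n(c_n^c)=o_{\mathbb P}(1)$.
* **(A4) Significance.** There are thresholds $\sigma_n^2(r)$ and a decomposition $\mathcal C_n=\mathcal C_n^s\cup\mathcal C_n^i$, into significant and insignificant sets, such that
$$\mathbb V_n(Y\mid r)-\sigma_n^2(r)\le\begin{cases}\beta_n^2(\bar Y_r-\bar Y)^2,&r\in\mathcal C_n^s,\\ \varepsilon_n^2,&r\in\mathcal C_n^i.\end{cases}$$
Here $\beta_n\ge0$, $\varepsilon_n\geq 0$ and $\delta_n:=\max_{r\in\mathcal C_n}(\sigma_n^2(r)-\sigma^2(r))_+$ are $o_{\mathbb P}(1)$.
* **(A5) Complexity.** There are deterministic families $\Pi_n$ with $\widetilde{\mathcal M}(\Pi_n)+\log\widetilde\Delta_n(\Pi_n)=o(n)$. With probability tending to one, there is a $P\in\Pi_n$ such that every cell of $\mathcal P(\mathcal C_n)$ is a union of members of $P$.

The sequence is *strongly admissible* if the VC alternative holds in (A2), the limits in (A3) and (A4) are almost sure, and the event in (A5) almost surely holds for all large $n$.

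For homoscedastic noise, any consistent estimator of $\sigma^2$ can serve as a common threshold. For rules, (A2) allows $q_n=n^{-\alpha}$ with any $\alpha<1$.

*Remark 1.* For rules, (A5) follows from $\#\mathcal P(\mathcal C_n)\le N_n=o(n/\log n)$. Indeed, let $\Pi_n$ consist of all $\mathcal P(\mathcal C)$, $\mathcal C\subset\mathcal H_d$, with at most $N_n$ cells. The algebra generated by such a $\mathcal C$ has at most $N_n+1$ atoms. A rule that enlarges an algebra adds an atom, so at most $N_n$ rules generate it. Counting their traces, and the choice of the atom $c^c$ if there is one, gives $\widetilde\Delta_n(\Pi_n)\le(N_n+2)(n+1)^{2dN_n}$.

### 2.2 The lift condition

Let $\mu_1,\dots,\mu_d$ be the marginals of $\mu$ and $\pi$ their product; the subscript $n$ is reserved for empirical laws. For $J\subseteq\{1,\dots,d\}$, let $\mu_J$ and $\pi_J$ be the marginals on $\mathbb R^J$. The *lift* of a rule is
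$$\operatorname{lift}(r)=\frac{\mu(r)}{\pi(r)}=\frac{\mathbb P(X\in r)}{\prod_j\mu_j(I_j)},$$
with the value $0$ if $\mu(r)=0$. This is a standard measure of dependence in association rule mining (Brin et al., 1997). Define
$$\Lambda_s(x)=\sup\{\operatorname{lift}(r):\ x\in r\in\mathcal H_s\}.$$
Every rule is a decreasing intersection of open rules testing the same coordinates. Hence the supremum may be restricted to open rules, and $\Lambda_s$ is lower semicontinuous.

**Definition 2.2.** Let $1\le k\le d$. The design satisfies $(\mathrm{Lift}_k)$ if $\Lambda_{\min(k,d-1)}(X)<\infty$ almost surely and, when $k=d$, also $\mu\ll\pi$.

If $X$ has a density, then $\mu\ll\pi$, because the product of the marginal densities is positive $\mu$-almost everywhere. Moreover $\Lambda_0=\Lambda_1=1$. Thus $(\mathrm{Lift}_1)$ holds for every design, and $(\mathrm{Lift}_2)$ holds for every density in the plane.

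**Proposition 2.1.** *Let $2\le s\le d$.*

1. *Suppose $X$ has a density on $[0,1]^d$ whose $s$-dimensional marginal densities satisfy $\int p_J(\log_+p_J)^{s-1}<\infty$. Then $\Lambda_s(X)<\infty$ almost surely. The same holds for any density on $\mathbb R^d$ whose copula density satisfies this condition.*
2. *Let $\Phi\ge0$ be convex and nondecreasing, with $\Phi(t)=o(t\log^{s-1}t)$. There is a density $p\ge1/2$ on $[0,1]^d$ with $\int\Phi(p_J)<\infty$ for every $J$ and $\Lambda_s(X)=\infty$ almost surely.*

For $s=2$, the copula condition says that every pair of features has finite mutual information.

### 2.3 Main results

For arbitrary designs we replace $M/m$ by the *effective redundancy*
$$\kappa_n(\mathcal C)=\inf\Big\{\sum_{r\in\mathcal C}w_r\mu_n(r):\ w_r\ge0,\ \sum_{r\in\mathcal C}w_r\mathbf 1_r\ge1\text{ on }c\Big\}.$$
The choices $w_r=1/m(\mathcal C)$ and $w_r=1$ give
$$\kappa_n(\mathcal C)\le\min\Big\{\frac{M(\mathcal C)}{m(\mathcal C)},\ \sum_{r\in\mathcal C}\mu_n(r)\Big\}.\tag{2.1}$$

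Under (A5) we can fix deterministic levels $1\le L_n\to\infty$ such that
$$L_n^4\big\{\widetilde{\mathcal M}(\Pi_n)\log(2L_n)+\log\widetilde\Delta_n(\Pi_n)+\log n\big\}=o(n).\tag{2.2}$$
Set $g_n=[g_{\mathcal C_n}]_{L_n}$. If $Y$ is bounded, then $g_n=g_{\mathcal C_n}$ for large $n$.

**Theorem 2.1.** *Assume (A1), and let $(\mathcal C_n)$ be admissible. Then $g_n$ is weakly consistent in each of the following cases.*

* **(a)** *$\mathcal C_n\subset\mathcal H_k$ and the design satisfies $(\mathrm{Lift}_k)$. The overlap is unrestricted.*
* **(b)** *The design is arbitrary and $\kappa_n(\mathcal C_n)=O_{\mathbb P}(1)$.*
* **(c)** *The design is arbitrary, $Y$ is bounded, and*
$$\kappa_n(\mathcal C_n^s)(\beta_n^2+\delta_n+\zeta_n)+\kappa_n(\mathcal C_n^i)(\varepsilon_n^2+\delta_n+\zeta_n)=o_{\mathbb P}(1).$$

*It is strongly consistent if $(\mathcal C_n)$ is strongly admissible and, in cases (b) and (c), the stated order holds almost surely.*

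*Remark 2.* By (2.1), the hypotheses of MBGW imply case (c), with $\zeta_n=n^{\alpha-1/2}$. Their theorem follows, and its assumption on $\mu(c_n^c)$ is not needed.

Their Covering Algorithm accepts a rule only if a fraction $1-\gamma$ of its observations is new. This gives $\sum_r\mu_n(r)\le1/(1-\gamma)$, so case (b) applies whenever its output is admissible. MBGW verify their own redundancy condition for this selection step when $\alpha<1/4$ and $\beta_n,\varepsilon_n=o_{\mathbb P}(n^{-\alpha/2})$.

The condition in case (a) cannot be weakened for designs with a density.

**Theorem 2.2.** *Suppose that $X$ has a density and that $(\mathrm{Lift}_k)$ fails. Let $Z$ be any bounded centered noise independent of $X$, and let $\alpha\in(0,1/2)$. There are a bounded $g^*$, a constant $\eta>0$ and a strongly admissible sequence $\mathcal C_n\subset\mathcal H_k$ such that $\ell(g_n)\ge\eta$ for all $n$. This sequence satisfies every hypothesis of MBGW except the redundancy condition.*

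Ensemble methods combine the predictions of the activated rules directly. Call an *averaging predictor* any function that vanishes off $c_n$ and, at each $x\in c_n$, is a convex combination of the $\bar Y_r$ with $x\in r\in\mathcal C_n$. Such predictors need no complexity condition, but they need a stronger lift condition when $k=d$.

**Theorem 2.3.** *Let $Y$ be bounded, and let $\mathcal C_n\subset\mathcal H_k$ satisfy (A2) and (A4). If $\Lambda_k(X)<\infty$ almost surely, then*
$$\int_{c_n}\max_{r\in\mathcal C_n:\,x\in r}\big(\bar Y_r-g^*(x)\big)^2\mu(dx)=o_{\mathbb P}(1).$$
*Hence all averaging predictors are weakly consistent when $\mu(c_n^c)=o_{\mathbb P}(1)$.*

*Conversely, suppose that $X$ has a density and $\mathbb P(\Lambda_k(X)=\infty)>0$. With $Z$ as in Theorem 2.2, there are a bounded $g^*$ and a strongly admissible sequence in $\mathcal H_k$, with $\mu(c_n^c)\to0$ almost surely, for which no averaging predictor is consistent.*

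For instance, take $d=k=2$ and the density of Proposition 2.1(2). There is then a sequence of coverings for which $g_n$ is consistent and every averaging predictor fails.

Our last result is quantitative. Throughout, $K$ denotes a constant that may change from line to line.

**Theorem 2.4.** *Suppose $|Y|\le1$ and $\Lambda_k\le b$. For $n\ge2$, with probability at least $1-5n^{-2}$, every nonempty finite $\mathcal C\subset\mathcal H_k$ whose rules each contain an observation satisfies*
$$\ell(g_{\mathcal C})\le K\Big\{b\,v_n(\mathcal C)^{1/k}+\mu_n(c^c)+\frac{\#\mathcal P(\mathcal C)\log n}{n}\Big\},$$
*where $K$ depends only on $d$ and*
$$v_n(\mathcal C)=\max_{r\in\mathcal C}\Big\{\big(\mathbb V_n(Y\mid r)-\sigma^2(r)\big)_++\sqrt{\frac{\log n}{n\mu_n(r)}}\Big\}.$$

Example 2 shows that the exponent $1/k$ is optimal.

## 3 Proofs of Theorems 2.1 and 2.2

The weak and strong forms of Theorem 2.1 are proved together. In the weak form, limits are in probability and "eventually" means with probability tending to one. In the strong form, limits are almost sure and "eventually" means almost surely for all large $n$.

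### 3.1 Empirical estimation of conditional variances

Let $\mathcal A$ consist of the sets $r\times(-\infty,t]$ and $r\times\mathbb R$, for $r\in\mathcal B$ and $t\in\mathbb R$. When $\mu(r)\mu_n(r)>0$, put
$$D_n(r)=\sup_t|Q_n(Y\le t\mid r)-Q(Y\le t\mid r)|\le\frac{2}{\mu_n(r)}\sup_{A\in\mathcal A,\ A\subseteq r\times\mathbb R}|Q_n(A)-Q(A)|.$$

Suppose that $\mathcal B$ is a VC class. The shatter coefficient $\mathbb S(n)$ of $\mathcal A$ then grows polynomially. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). They state that each of
$$\sup_{A\in\mathcal A}\frac{Q(A)-Q_n(A)}{\sqrt{Q(A)}},\qquad\sup_{A\in\mathcal A}\frac{Q_n(A)-Q(A)}{\sqrt{Q_n(A)}}$$
exceeds $\sqrt a$ with probability at most $4\mathbb S(2n)e^{-na/4}$. Take $a_n=4\log(8n^2\mathbb S(2n))/n=O(\log n/n)$. With probability at least $1-n^{-2}$,
$$|Q_n(A)-Q(A)|\le\sqrt{a_nQ_n(A)}+a_n\qquad\text{for all }A\in\mathcal A.\tag{3.1}$$
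On this event, every $r\in\mathcal B$ with $\mu_n(r)\ge4a_n$ satisfies
$$0<\mu(r)\le2\mu_n(r),\qquad D_n(r)\le3\sqrt{a_n/\mu_n(r)}.\tag{3.2}$$

Suppose instead that $\mathcal B$ is Donsker. Products of uniformly bounded Donsker classes are Donsker (van der Vaart and Wellner, 1996, Example 2.10.8). Hence $\sup_{\mathcal A}|Q_n-Q|=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(q_n)$.

In both cases, (A2) gives
$$0<\mu(r)\le2\mu_n(r)\ \text{ for all }r\in\mathcal C_n\text{ eventually},\qquad D_n^*:=\max_{r\in\mathcal C_n}D_n(r)=O_{\mathbb P}(\zeta_n).\tag{3.3}$$
In the VC case both statements hold almost surely, by the Borel–Cantelli lemma.

The function $y\mapsto(y-a)^2\wedge T^2$ has total variation $2T^2$. Integration by parts gives, for all $a$ and $T$,
$$\big|\mathbb E_n[(Y-a)^2\wedge T^2\mid r]-\mathbb E[(Y-a)^2\wedge T^2\mid r]\big|\le2T^2D_n(r).\tag{3.4}$$
If $|Y|\le L$, take $T=2L$ and minimize over $|a|\le L$ to obtain
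$$|\mathbb V_n(Y\mid r)-\mathbb V(Y\mid r)|\le8L^2D_n(r).\tag{3.5}$$

For unbounded $Y$ a one-sided bound will suffice. By (A1), $\bar\sigma^2:=\operatorname{ess\,sup}\mathbb E[Z^2\mid X]$ is finite. Put $R=\sqrt{2(\bar\sigma^2+1)}$, so that $\mathbb P(|Z|\le R\mid X)\ge1/2$.

**Lemma 3.1.** *There are numbers $\theta_T$, tending to $0$ as $T\to\infty$, such that for all $T\ge R$ and all $r$ with $\mu(r)\mu_n(r)>0$,*
$$\mathbb E[(g^*-\bar Y_r)^2\wedge1\mid r]\le\mathbb V_n(Y\mid r)-\sigma^2(r)+\theta_T+2T^2D_n(r).$$

*Proof.* Set $\theta_T=\operatorname{ess\,sup}\mathbb E[((2R+|Z|)^2-T^2)_+\mid X]$, which tends to $0$ by (A1). For every real $u$,
$$\mathbb E[(u+Z)^2\wedge T^2\mid X]\ge\mathbb E[Z^2\mid X]+(u^2\wedge1)-\theta_T.$$
For $|u|\le2R$, this follows from $\mathbb E[Z\mid X]=0$ and the definition of $\theta_T$. For $|u|>2R$, the left side is at least $R^2/2=\bar\sigma^2+1$.

Take $u=g^*(X)-\bar Y_r$ and average over $X\in r$. Conclude with (3.4) and the inequality $\mathbb E_n[(Y-\bar Y_r)^2\wedge T^2\mid r]\le\mathbb V_n(Y\mid r)$. ∎

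**Proposition 3.1.** *Under (A1), (A2) and (A4), for each fixed $B\ge1$,*
$$\tau_n:=\max_{r\in\mathcal C_n}\mathbb V([g^*]_B\mid r)\to0.$$

*Proof.* First suppose that $r\in\mathcal C_n^i$, or that $\beta_n(\bar Y_r-\bar Y)^2\le1$. Since $([u]_B-[v]_B)^2\le4B^2((u-v)^2\wedge1)$, Lemma 3.1 and (A4) give
$$\mathbb V([g^*]_B\mid r)\le4B^2\big(\delta_n+\varepsilon_n^2+\beta_n+\theta_T+2T^2D_n^*\big).$$
This bound does not depend on $r$. It tends to $0$ when $n\to\infty$ and then $T\to\infty$.

Otherwise $r\in\mathcal C_n^s$ and $|\bar Y_r-\bar Y|>\beta_n^{-1/2}$. By symmetry we may assume $\bar Y_r>\bar Y$. Eventually $B+R+|\bar Y|\le\beta_n^{-1/2}/2$, and then $\bar Y_r-B-R\ge(\bar Y_r-\bar Y)/2$. Chebyshev's inequality and (A4) give
$$Q_n(Y\le B+R\mid r)\le\frac{4\mathbb V_n(Y\mid r)}{(\bar Y_r-\bar Y)^2}\le4\beta_n(\bar\sigma^2+\delta_n)+4\beta_n^2.$$
Also $\mu(g^*<B\mid r)\le2Q(Y\le B+R\mid r)$. Therefore
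$$\mathbb V([g^*]_B\mid r)\le4B^2\mu(g^*<B\mid r)\le8B^2\big\{4\beta_n(\bar\sigma^2+\delta_n)+4\beta_n^2+D_n^*\big\}\to0.\qquad∎$$

### 3.2 Estimation-approximation decomposition

For bounded $g$, define the within-cell variance
$$W(g,\mathcal C)=\sum_{A\in\mathcal P(\mathcal C)}\mu(A)\mathbb V(g\mid A)=\min_h\int_c(g-h)^2d\mu.$$
Here $h$ ranges over the functions constant on each cell, and null cells contribute zero.

Let $\mathcal G_n$ be the set of functions $\sum_{A\in P}a_A\mathbf 1_A$ with $P\in\Pi_n$ and $|a_A|\le L_n$. Write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(Q)$ and $L^2(Q_n)$, and put
$$e_n=\sup_{g\in\mathcal G_n}\big|\,\|g-Y\|-\|g-Y\|_n\big|.$$

Fix $B\ge1$. Let $h_n$ equal the $\mu$-mean of $[g^*]_B$ on each cell of positive mass, and $0$ elsewhere. Eventually $L_n\ge B$ and $g_n,h_n\in\mathcal G_n$. On a cell, the clipped sample mean minimizes the sum of squares over $[-L_n,L_n]$. Thus $\|g_n-Y\|_n\le\|h_n-Y\|_n$, and so $\|g_n-Y\|\le\|h_n-Y\|+2e_n$. Squaring and using $\|g-Y\|^2=\ell(g)+\mathbb EZ^2$, we get
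$$\ell(g_n)\le2\ell([g^*]_B)+2W([g^*]_B,\mathcal C_n)+2B^2\mu(c_n^c)+4e_n(B+\|Y\|+e_n).\tag{3.6}$$
The first term tends to $0$ as $B\to\infty$. It remains to show that the other three tend to $0$ for each large fixed $B$.

### 3.3 Approximation error

We use two properties of $W$. First,
$$W(g,\mathcal C_1\cup\mathcal C_2)\le W(g,\mathcal C_1)+W(g,\mathcal C_2).\tag{3.7}$$
To see this, use the optimal function for $\mathcal C_1$ on $c_1$, and the optimal function for $\mathcal C_2$ on $c_2\setminus c_1$.

Second, if $|g|\le B$ and $w_r\ge0$, then
$$W(g,\mathcal C)\le\sum_{r\in\mathcal C}w_r\mu(r)\mathbb V(g\mid r)+B^2\mu\Big(c\cap\Big\{\sum_rw_r\mathbf 1_r<1\Big\}\Big).\tag{3.8}$$
Indeed, $\sum_rw_r\mathbf 1_r$ is constant on each cell, and $\sum_{A\subseteq r}\mu(A)\mathbb V(g\mid A)\le\mu(r)\mathbb V(g\mid r)$ for each $r$.

**Case (b).** By (3.3), (3.8) and Proposition 3.1, eventually $W([g^*]_B,\mathcal C_n)\le2\kappa_n(\mathcal C_n)\tau_n\to0$.

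**Case (c).** Let $|Y|\le L\le B$, so that $[g^*]_B=g^*$. By (1.1), (3.5) and (A4), $\mathbb V(g^*\mid r)$ is at most $4L^2\beta_n^2+\delta_n+8L^2D_n^*$ on $\mathcal C_n^s$, and at most $\varepsilon_n^2+\delta_n+8L^2D_n^*$ on $\mathcal C_n^i$. Apply (3.3) and (3.8) to each subcollection. Then (3.7) gives $W(g^*,\mathcal C_n)\to0$.

**Case (a).** Here the collection may have arbitrarily large overlap. We extract a subcollection of controlled total mass that covers almost as much. The next lemma, proved in the appendix, does this for product measures.

**Lemma 3.2.** *Let $\nu$ be a product of $k$ probability measures on $\mathbb R$, and let $\tau\in(0,1]$. Every finite collection $\mathcal C$ of hyperrectangles of $\mathbb R^k$ has a subcollection $\mathcal C'$ with*
$$\nu(c\setminus c')+\tau\sum_{r\in\mathcal C'}\nu(r)\le\psi(\tau):=5k2^k\tau^{1/k}.$$

The lift transfers this statement to $\mu$.

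**Lemma 3.3.** *Assume $(\mathrm{Lift}_k)$, or that $\Lambda_k(X)<\infty$ almost surely. For each $T>0$ there is a function $\chi_T$, tending to $0$ at $0$, with the following property. If $\tau\in(0,1]$ and $\mathcal C\subset\mathcal H_k$ is finite with all lifts at most $T$, then some $\mathcal C'\subseteq\mathcal C$ satisfies*
$$\mu(c\setminus c')+\tau\sum_{r\in\mathcal C'}\mu(r)\le\chi_T(\tau).$$
*If $\Lambda_k\le b$, one can take $\chi_b=2b\binom dk\psi$.*

*Proof.* Let $\#J=k$, and let $A\subseteq\mathbb R^J$ be Borel. Cover $A$ by countably many hyperrectangles whose total $\pi_J$-mass is arbitrarily close to $\pi_J(A)$. Viewed as rules, those with lift greater than $t$ lie in $\{\Lambda_k>t\}$. Hence
$$\mu_J(A)\le t\,\pi_J(A)+\mu(\Lambda_k>t)\qquad\text{for all }t>0.$$
So $\mu_J\ll\pi_J$ if $\Lambda_k(X)$ is almost surely finite. Under $(\mathrm{Lift}_d)$ this absolute continuity is assumed. In all cases,
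$$\omega(u)=\max_{\#J=k}\sup\{\mu_J(A):\pi_J(A)\le u\}\to0\quad\text{as }u\to0.$$
If $\Lambda_k\le b$, then $\omega(u)\le bu$.

Split $\mathcal C$ into $\binom dk$ groups, each testing only coordinates in one set $J$. Apply Lemma 3.2 to each group with $\nu=\pi_J$, and unite the subcollections. This gives the result with $\chi_T=\binom dk(\omega\circ\psi+T\psi)$. ∎

The following proposition is the central step. It explains why lifts of length $d$ never need to be bounded. A rule that is narrow in every direction is harmless, and any other rule is comparable to a shorter one.

**Proposition 3.2.** *Assume $(\mathrm{Lift}_k)$, and let $g$ be bounded and measurable. Then, as $\tau\to0$,*
$$\sup\big\{W(g,\mathcal C):\ \mathcal C\subset\mathcal H_k\text{ finite},\ \mu(r)>0\text{ and }\mathbb V(g\mid r)\le\tau\text{ for all }r\in\mathcal C\big\}\to0.$$

*Proof.* We may assume $|g|\le1$. Put $s=\min(k,d-1)$, and fix $\epsilon,\rho\in(0,1)$ and $T>0$. Choose a finite linear combination $h$ of indicators of hyperrectangles with $\int(g-h)^2d\mu\le\epsilon$. Let $G_j\subset\mathbb R$ be the finite set of endpoints of their $j$th sides, and let $N=\sum_j\#G_j$.

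Call $r=\prod_jI_j$ *narrow* if $\mu_j(I_j)<\rho$ for every $j$, and *wide* otherwise. Divide $\mathcal C$ into four groups.

1. *Narrow rules with $I_j\cap G_j=\emptyset$ for every $j$.* The function $h$ is constant on each such rule, hence on each cell they generate. This group has $W\le\epsilon$.

2. *The other narrow rules.* A finite union of intervals with a common point is the union of two of them. So the $j$th sides that contain a given point of $G_j$ cover $\mu_j$-mass at most $2\rho$. The group therefore covers $\mu$-mass at most $2\rho N$, and has $W\le2\rho N$.

3. *Wide rules with lift greater than $T/\rho$.* Each of them lies in $\{\Lambda_s>T\}$. This is clear if its length is at most $s$. Otherwise its length is $d$, and $s=d-1$. Remove a test with $\mu_j(I_j)\ge\rho$. The resulting rule $r'\supseteq r$ belongs to $\mathcal H_s$, and $\operatorname{lift}(r')\ge\rho\operatorname{lift}(r)>T$. This group has $W\le\mu(\Lambda_s>T)$.

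4. *Wide rules with lift at most $T/\rho$.* Apply Lemma 3.3, then (3.8) with $w_r=\mathbf 1_{r\in\mathcal C'}$. This group has $W\le\chi_{T/\rho}(\tau)$.

By (3.7),
$$W(g,\mathcal C)\le\epsilon+2\rho N+\mu(\Lambda_s>T)+\chi_{T/\rho}(\tau).$$
Let $\tau\to0$, $T\to\infty$, $\rho\to0$ and $\epsilon\to0$, in this order. ∎

Propositions 3.1 and 3.2, the latter with $g=[g^*]_B$, give $W([g^*]_B,\mathcal C_n)\to0$ in case (a).

### 3.4 Estimation error

Let $Y'$ be a function of $Y$ bounded by $L_n$. We use the standard uniform deviation bound for partitioning estimates (Györfi et al., 2002, Theorem 9.1 and Lemma 13.1), in the form given in Section 3.4 of MBGW:
$$\mathbb P\Big(\sup_{g\in\mathcal G_n}\big|\|g-Y'\|_n^2-\|g-Y'\|^2\big|>\epsilon\Big)\le8\widetilde\Delta_n(\Pi_n)\Big(2+\frac{64L_n^2}{\epsilon}\Big)^{\widetilde{\mathcal M}(\Pi_n)}e^{-n\epsilon^2/(2048L_n^4)}.$$
By (2.2), the right side is summable in $n$ for each $\epsilon>0$.

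First take $Y'=0$. Eventually $\mathbf 1_{c_n}\in\mathcal G_n$, so $\mu(c_n)-\mu_n(c_n)\to0$. By (A3), $\mu(c_n^c)\to0$.

Next take $Y'=[Y]_{L_n}$. Dominated convergence gives $\|Y-Y'\|\to0$. For each fixed $L$, the strong law gives $\limsup\|Y-Y'\|_n\le\|Y-[Y]_L\|$. Hence $\|Y-Y'\|_n\to0$ almost surely. The triangle inequality and $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$ now show that $e_n\to0$ almost surely.

With (3.6), this proves Theorem 2.1. ∎

### 3.5 Necessity of the lift condition

We first turn deterministic coverings into admissible sequences.

**Lemma 3.4.** *Let $Y$ be bounded, $Z$ independent of $X$, and $\alpha\in(0,1/2)$. Let $\mathcal C^{(m)}$, $m\geq1$, be finite collections of rules of positive mass, each covering $\mu$-almost every point, with $\max_{r\in\mathcal C^{(m)}}\mathbb V(g^*\mid r)\to0$. If $m_n\to\infty$ slowly enough, then*
$$\mathcal C_n=\{r\in\mathcal C^{(m_n)}:\mu_n(r)>n^{-\alpha}\}$$
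*almost surely equals $\mathcal C^{(m_n)}$ for large $n$. This sequence is strongly admissible, and satisfies every hypothesis of MBGW except possibly the redundancy condition.*

*Proof.* Choose $m_n$ so that, for large $n$, $\mathcal C^{(m_n)}$ has at most $\sqrt n$ cells and all its rules have mass at least $1/\log n$. By (3.1), almost surely no rule is discarded for large $n$. Then $\mu(c_n^c)=\mu_n(c_n^c)=0$.

The complexity condition holds for every sample, with $\Pi_n=\{\mathcal P(\mathcal C^{(m_n)})\}$. For significance, take $\sigma_n^2=\sigma^2$, $\beta_n=0$ and $\varepsilon_n^2=\max_{r\in\mathcal C_n}(\mathbb V_n(Y\mid r)-\sigma^2)_+$. By (1.1), (3.2) and (3.5), $\varepsilon_n\to0$ almost surely. ∎

Next we show that infinite lift allows a covering to conceal a set of positive mass.

**Lemma 3.5.** *Suppose that $X$ has a density and $\mathbb P(\Lambda_s(X)=\infty)>0$. There are a set $J$ of $s$ coordinates and a compact $F\subset\mathbb R^J$, with $\mu_J(F)>0$, having the following property. For each $m\ge1$, some finite collection $\mathcal C^{(m)}$ of rules of positive mass, testing only coordinates in $J$, covers $\mu$-almost every point and satisfies*
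$$\mathbb P(X_J\in F\mid X\in r)\le1/m\qquad\text{for all }r\in\mathcal C^{(m)}.$$

*Proof.* Define $\Lambda_J$ on $\mathbb R^J$ like $\Lambda_s$, using only rules that test coordinates in $J$. Since $\Lambda_s(x)=\max_{\#J=s}\Lambda_J(x_J)$, some $J$ has $\mu_J(\Lambda_J=\infty)>0$. Let $f=d\mu_J/d\pi_J$. By inner regularity, there are $0<T<\infty$ and a compact $F\subseteq\{\Lambda_J=\infty,\ f\le T\}$ of positive $\mu_J$-mass.

Every point of $F$ lies in an open hyperrectangle $r\subseteq\mathbb R^J$ of lift greater than $mT$. For such an $r$,
$$\mu_J(F\cap r)\le T\pi_J(r)\le\mu_J(r)/m.$$
Finitely many of them cover $F$. The complement of their union is a finite union of hyperrectangles disjoint from $F$. Add those of positive mass to obtain $\mathcal C^{(m)}$. ∎

*Proof of Theorem 2.2.* Since $X$ has a density, $\mu\ll\pi$. So the failure of $(\mathrm{Lift}_k)$ means that Lemma 3.5 applies with $s=\min(k,d-1)$. Choose $j\notin J$ and set
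$$g^*(x)=\mathbf 1_F(x_J)\tanh(x_j).$$
Then $\mathbb V(g^*\mid r)\le1/m$ for all $r\in\mathcal C^{(m)}$, and Lemma 3.4 provides the sequence $(\mathcal C_n)$.

No rule tests a coordinate outside $J$, so $g_n$ is a function of $x_J$. Therefore
$$\ell(g_n)\ge\eta:=\mathbb E\big[\mathbb V(g^*(X)\mid X_J)\big].$$
The conditional law of the $j$th coordinate given $X_J$ has a density, and $\mu_J(F)>0$. Hence $\eta>0$. ∎

## 4 Illustrations

### 4.1 A deterministic covering algorithm

MBGW ask for a deterministic procedure that produces coverings with a consistency guarantee, and for a rule-based estimator of the noise variance. They also leave the parsimony of the selected rules unproved. The following procedure addresses these points within the framework of Theorem 2.1. It is an exhaustive search, and we make no claim of computational efficiency.

Put $q_n=n^{-1/4}$, $\lambda_n=n^{-1/(3d)}$ and $L_n=1+\log n$. Among nonempty finite collections of rules with $\mu_n(r)\ge q_n$, let $\mathcal C_n$ minimize
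$$\Gamma_n(\mathcal C)=\max_{r\in\mathcal C}\mathbb V_n(Y\mid r)+\mu_n(c^c)+\lambda_n\operatorname{Int}(\mathcal C).$$
It suffices to search over closed rules whose finite endpoints are sample coordinates. Ties are broken in a fixed order. The *constrained version* also requires $\sum_{r\in\mathcal C}\mu_n(r)\le2$.

**Proposition 4.1.** *Assume (A1) and $\mathbb E[Z^2\mid X]=\sigma^2$, with $\sigma^2$ unknown.*

1. *For both versions and every design, $(\mathcal C_n)$ is strongly admissible, and $\sigma_n^2:=\max_{r\in\mathcal C_n}\mathbb V_n(Y\mid r)\to\sigma^2$ almost surely.*
2. *The unconstrained version is strongly consistent under $(\mathrm{Lift}_d)$. The constrained version is strongly consistent for every design.*
3. *Suppose that $Y$ is bounded and $g^*$ is constant on each rule of a finite covering $\mathcal C^*$ of $\mathbb R^d$. Then the unconstrained version almost surely satisfies $\operatorname{Int}(\mathcal C_n)\le\operatorname{Int}(\mathcal C^*)$ for large $n$.*

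*Proof.* All limits are almost sure. Lemma 3.1 and (3.2) give $\liminf\sigma_n^2\ge\sigma^2$.

Fix $\epsilon\in(0,1)$. Step functions are dense in $L^2(\mu)$, so some finite partition into rules has $\sum_r\mu(r)\mathbb V(g^*\mid r)\le\epsilon^2$. Keep its rules with $\mu(r)>0$ and $\mathbb V(g^*\mid r)\le\epsilon$. By Markov's inequality they cover mass at least $1-\epsilon$. By the strong law they are eventually feasible for both versions, and their criterion has limit at most $\sigma^2+2\epsilon$.

Thus $\limsup\Gamma_n(\mathcal C_n)\le\sigma^2$. It follows that
$$\sigma_n^2\to\sigma^2,\qquad\mu_n(c_n^c)\to0,\qquad\lambda_n\operatorname{Int}(\mathcal C_n)\to0.$$
This gives (A3), and (A4) with $\beta_n=\varepsilon_n=0$. Moreover $\#\mathcal P(\mathcal C_n)\le(2\operatorname{Int}(\mathcal C_n)+1)^d\le n^{1/3}$ for large $n$. Remark 1 then gives (A5) and (2.2). This proves part 1. Part 2 follows from cases (a) and (b) of Theorem 2.1.

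For part 3, remove the null rules from $\mathcal C^*$. By (1.1), (3.2) and (3.5), for large $n$,
$$\sigma^2-K\zeta_n+\lambda_n\operatorname{Int}(\mathcal C_n)\le\Gamma_n(\mathcal C_n)\le\Gamma_n(\mathcal C^*)\le\sigma^2+K\zeta_n+\lambda_n\operatorname{Int}(\mathcal C^*).$$
Since $\zeta_n=n^{-3/8}\sqrt{\log n}=o(\lambda_n)$ and the indices are integers, the claim follows. ∎

### 4.2 Two artificial models

**Example 1 (a singular design).** Let $d=k=2$, and let $U$ be uniform on $[1,2]$. Let $X$ equal $(0,0)$, $(U,3-U)$ or $(U-3,-U)$, each with probability $1/3$. Take $g^*(x)=(x_1+x_2)/3$, whose respective values are $0$, $1$ and $-1$. Take any bounded independent noise.

Divide $[1,2]$ into $m$ equal intervals $[a,b]$. Let $\mathcal C^{(m)}$ consist of the rules $[a-3,b]\times[-b,3-a]$. Each rule contains the origin, and meets each of the two segments exactly where $U\in[a,b]$. Hence $\mathbb V(g^*\mid r)=2/(m+2)$. However, $(u,3-u)$ and $(u-3,-u)$ always share a cell, so every function constant on cells has excess risk at least $2/3$.

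Lemma 3.4 gives a strongly admissible sequence with an inconsistent estimator. Since $\Lambda_1=1$, the requirement $\mu\ll\pi$ cannot be dropped from $(\mathrm{Lift}_d)$. Moreover $\kappa_n(\mathcal C_n)\le m_n$, $\delta_n=0$ and $\varepsilon_n^2\le2/m_n+O(\zeta_n)$. Choosing $m_n$ with $m_n\zeta_n\to0$ shows that $o_{\mathbb P}(1)$ cannot be replaced by $O_{\mathbb P}(1)$ in case (c).

**Example 2 (the exponent $1/k$).** This is a discrete form of the slab example of Hagelstein and Parissis (2013). Let $X$ be uniform on $[0,1]^d$ and let $Z=0$, so that $b=1$. Divide the first $k$ coordinates into cubes of side $1/(2m)$, indexed by $a\in\{1,\dots,2m\}^k$.

The sum $\sum_ja_j$ takes at most $km$ values on $\{m+1,\dots,2m\}^k$. So one of its level sets $S$ there has $\#S\ge m^{k-1}/k$. Let $g^*$ equal $1$ and $-1$ on the two halves of each cube of $S$, and $0$ elsewhere. Let $\mathcal C$ consist of the cubes outside $S$ and the rules $\prod_{j\le k}(0,a_j/(2m)]\times\mathbb R^{d-k}$ for $a\in S$.

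Each of the latter rules contains at least $m^k$ cubes, exactly one of which is in $S$. Thus $\limsup_nv_n(\mathcal C)\le m^{-k}$, and the other two terms in Theorem 2.4 tend to $0$. No rule splits a cube, so
$$\ell(g_{\mathcal C})\ge\frac{\#S}{(2m)^k}\ge\frac1{k2^km}.$$
Letting $m\to\infty$ shows that $v^{1/k}$ cannot be replaced in Theorem 2.4 by any function that is $o(v^{1/k})$ at $0$.

## 5 Conclusion and perspectives

For designs with a density, the lift condition describes exactly when admissible rules may overlap without restriction. Under it, a covering estimator is consistent for square-integrable responses satisfying (A1), with any consistent estimator of a constant noise variance. For rules of full length, fitting means on the generated partition needs bounded lifts only up to length $d-1$, whereas averaging needs them up to length $d$.

Three questions remain. For singular designs we have sufficient conditions and a counterexample, but no characterization. Theorem 2.4 is sharp in its dependence on the variances of the rules, but it is not a minimax statement over smoothness classes. Finally, it would be useful to obtain Proposition 4.1 with a polynomial-time search.

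## Appendix

### Proof of Proposition 2.1

Let $p$ be a density on $[0,1]^d$. For $\mu$-almost every $x$, each $x_j$ is a Lebesgue point of the marginal density $p_j$, with $p_j(x_j)>0$. At such a point, $\mu_j(I)/|I|$ is bounded above and away from zero over the nondegenerate intervals $I\subseteq[0,1]$ containing $x_j$. Therefore $\Lambda_s(x)$ is finite if and only if the strong maximal functions
$$p_J^*(x_J)=\sup_{x_J\in r\subseteq[0,1]^J}\frac1{|r|}\int_rp_J,\qquad\#J=s,$$
are all finite. The supremum is over nondegenerate hyperrectangles.

*Part 1.* The theorem of Jessen, Marcinkiewicz and Zygmund (1935) states that $p_J^*$ is finite almost everywhere when $\int p_J(\log_+p_J)^{s-1}<\infty$. This gives the first claim.

For the copula statement, apply the marginal distribution functions coordinatewise. This maps a rule to a hyperrectangle with the same marginal probabilities and no smaller joint probability. Lifts therefore do not decrease, and the first claim applies.

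*Part 2.* We use the construction of Bohr and Saks (see Saks, 1935). For $N>1$, let
$$H_N=\Big\{x\in[0,\infty)^s:\prod_j\max(x_j,1)\le N\Big\}.$$
Integrating over $(x_1,\dots,x_{s-1})\in[1,N^{1/s}]^{s-1}$ gives $|H_N|\ge N(\log N/s)^{s-1}$. Each $x\in H_N$ lies in the hyperrectangle $\prod_j[0,\max(x_j,1)]\subseteq H_N$. This hyperrectangle contains the unit cube and has volume at most $N$.

By Vitali's theorem, fill $[0,1]^s$, up to a null set, with disjoint homothetic copies of $H_N$. Let $S_N$ be the union of the corresponding copies of the unit cube. Then $|S_N|=1/|H_N|$. Almost every point lies in a hyperrectangle of which $S_N$ occupies a fraction at least $1/N$.

For each $m\ge1$, choose $N_m$ so large that $(mN_m+\Phi(mN_m))|S_{N_m}|\le2^{-m-1}$. Put $f=\sup_mmN_m\mathbf 1_{S_{N_m}}$, so that $\int f\le1/2$. Choose $a\in[1/2,1]$ such that $p=\max(a,f)$ has integral one. Then $\int\Phi(p)\le\Phi(1)+1$, while $p^*\ge m$ almost everywhere for every $m$.

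Extend $p$ to $[0,1]^d$ as a function of the first $s$ coordinates. Jensen's inequality gives $\int\Phi(p_J)<\infty$ for every $J$. ∎

### Proof of Lemma 3.2

Discard the null hyperrectangles. A finite family of intervals has a subfamily with the same union in which no point belongs to three members. This proves the lemma for $k=1$. It also gives the following fact, for a probability $\nu_j$ on $\mathbb R$, a Borel set $V$ and $\eta>0$:

(∗) Finitely many intervals $I$ with $\nu_j(V\cap I)<\eta\nu_j(I)$ cover a part of $V$ of mass at most $2\eta$.

*Step 1. If a Borel set $U\subseteq c$ satisfies $\nu(U\cap r)<\eta^k\nu(r)$ for all $r\in\mathcal C$, then $\nu(U)\le2k\eta$.*

Put $U_0=U$, and define $U_1,\dots,U_k$ as follows. In each section $V$ of $U_{j-1}$ parallel to the $j$th axis, delete the points covered by those $j$th sides $I$ of members of $\mathcal C$ for which $\nu_j(V\cap I)<\eta\nu_j(I)$. Call the remaining Borel set $U_j$. By (∗) and Fubini's theorem, $\nu(U_{j-1}\setminus U_j)\le2\eta$.

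Let $r=\prod_jI_j\in\mathcal C$. By construction, for every $y$ with $y_j\in I_j$,
$$\int_{I_j}\mathbf 1_{U_{j-1}}(y_1,\dots,y_{j-1},t,y_{j+1},\dots,y_k)\,\nu_j(dt)\ge\eta\,\nu_j(I_j)\mathbf 1_{U_j}(y).$$
Fix $x\in r$. Apply this inequality successively for $j=1,\dots,k$, with $y_i=x_i$ for $i\le j$, integrating the later coordinates over their sides. We obtain
$$\nu(U\cap r)\ge\eta^k\nu(r)\mathbf 1_{U_k}(x).$$
So $U_k$ meets no member of $\mathcal C$. As $U_k\subseteq c$, it is empty, which proves Step 1.

*Step 2. Selection, for $k\ge2$.* Let $m\ge0$ be the least integer with $2^{-m}\le\tau^{1/k}$. Start from $\mathcal C'=\emptyset$, and let $U=c\setminus c'$ be the current uncovered set. At stage $i=1,\dots,m$, add members one at a time, updating $U$, as long as some $r$ satisfies $\nu(U\cap r)\ge2^{-ik}\nu(r)$.

By Step 1, $\nu(U)\le2k2^{-i}$ after stage $i$. This bound is trivial for $i=0$. The newly covered parts are disjoint, so the members added at stage $i$ have total mass at most
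$$2^{ik}\cdot2k2^{-(i-1)}=4k2^{i(k-1)}.$$
Summing over $i$ and using $2^m\le2\tau^{-1/k}$, we get
$$\nu(c\setminus c')+\tau\sum_{r\in\mathcal C'}\nu(r)\le2k\tau^{1/k}+8k\tau2^{m(k-1)}\le(2k+4k2^k)\tau^{1/k}\le\psi(\tau).\qquad∎$$

### Proof of Theorem 2.3

We may assume $|Y|\le1$. Then $|\bar Y_r-\mathbb E[Y\mid r]|\le2D_n(r)$. By Proposition 3.1 with $B=1$,
$$\max_{r\in\mathcal C_n}\mathbb E[(g^*-\bar Y_r)^2\mid r]\le\tau_n':=\tau_n+4(D_n^*)^2+1/n=o_{\mathbb P}(1).$$

Fix $t\in(0,1)$ and $T>0$. The rules with lift greater than $T$ lie in $\{\Lambda_k>T\}$. Divide $[-1,1]$ into $\lceil2/t\rceil$ intervals of length at most $t$. Group the remaining rules according to the interval $I$ that contains $\bar Y_r$.

For one group, put $U=\{\operatorname{dist}(g^*,I)>t\}$. Markov's inequality gives $\mu(U\cap r)\le t^{-2}\tau_n'\mu(r)$ for each of its rules. When $\tau_n'\le1$, Lemma 3.3 then shows that the group covers a part of $U$ of mass at most $t^{-2}\chi_T(\tau_n')$.

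Outside $\{\Lambda_k>T\}$ and these parts, every activated rule errs by at most $2t$. The integral in the theorem is therefore at most
$$4t^2+4\mu(\Lambda_k>T)+4\lceil2/t\rceil t^{-2}\chi_T(\tau_n').$$
Let $n\to\infty$, then $T\to\infty$, then $t\to0$. The claim on averaging predictors follows by convexity.

For the converse, apply Lemma 3.5 with $s=k$, take $g^*(x)=\mathbf 1_F(x_J)$, and use Lemma 3.4. Almost surely, for large $n$, $\max_{r\in\mathcal C_n}|\bar Y_r|\le1/m_n+KD_n^*\to0$. Every averaging predictor thus tends uniformly to $0$, and its excess risk tends to $\mu_J(F)>0$. ∎

### Proof of Theorem 2.4

Let $\mathcal F_N$ be the set of functions with values in $[-1,1]$ that are constant on the atoms of some algebra generated by rules and having at most $N+1$ atoms. Put $\ell_n(g)=\|g-Y\|_n^2-\|g^*-Y\|_n^2$. We first show that, with probability at least $1-2n^{-2}$,
$$|\ell_n(g)-\ell(g)|\le\tfrac12\ell(g)+KN\log n/n\qquad\text{for all }1\le N\le n,\ g\in\mathcal F_N.\tag{†}$$

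*Discretization.* Let $m=dn^4$. Cut the $j$th axis at the quantiles of $\mu_j$ of orders $i/m$, $1\le i<m$. This gives at most $2m$ bins: the quantiles themselves, and open intervals of mass at most $1/m$. With probability at least $1-n^{-2}$, no open bin contains the coordinates of two observations.

On this event, choose a representative in each bin, namely the observed coordinate if there is one. Let $\varphi$ send each coordinate to the representative of its bin. Then $\varphi(X_i)=X_i$ for every observation. For a rule $r$, the set $\varphi^{-1}(r)$ is a hyperrectangle whose sides are unions of bins. It differs from $r$ by mass at most $2d/m$.

As in Remark 1, the algebra associated with $g\in\mathcal F_N$ is generated by at most $N$ rules. Their preimages under $\varphi$ generate at most $N+1$ atoms. Round $g\circ\varphi$ to multiples of $1/n$, and call the result $\tilde g$. It belongs to a deterministic class of size at most $(2m+1)^{2dN}(2n+1)^{N+1}$. Moreover
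$$|\ell(g)-\ell(\tilde g)|+|\ell_n(g)-\ell_n(\tilde g)|\le K/n.$$

*Concentration.* For fixed $\tilde g$, the variable $(\tilde g(X)-Y)^2-(g^*(X)-Y)^2$ is bounded by $4$ in absolute value. It has mean $\ell(\tilde g)$ and variance at most $16\ell(\tilde g)$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\ell_n(\tilde g)-\ell(\tilde g)|\le\tfrac12\ell(\tilde g)+22x/n.$$
Take $x=KN\log n$ with $K$ large enough. A union bound over $\tilde g$ and $N$ proves (†).

*Conclusion.* Work on the intersection of three events: (3.1) for $\mathcal H_d$, (†), and (†) for the response $Y\equiv0$. Its probability is at least $1-5n^{-2}$.

Put $N=\#\mathcal P(\mathcal C)$ and $v=v_n(\mathcal C)$. Since $\ell(g_{\mathcal C})\le4$ and $b\ge1$, the bound is trivial for large $K$ unless $N\le n$, $v\le1$ and $\mu_n(r)\ge4a_n$ for all $r\in\mathcal C$. In that case, (1.1), (3.2) and (3.5) give $\mathbb V(g^*\mid r)\le Kv$ for all $r\in\mathcal C$. Lemma 3.3 and (3.8) then yield
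$$W(g^*,\mathcal C)\le Kb\,v^{1/k}.$$

Let $h$ equal the $\mu$-mean of $g^*$ on each cell of positive mass, and $0$ elsewhere. Both $h$ and $g_{\mathcal C}$ belong to $\mathcal F_N$, and $\ell_n(g_{\mathcal C})\le\ell_n(h)$. By (†),
$$\ell(g_{\mathcal C})\le3\ell(h)+KN\log n/n\le3W(g^*,\mathcal C)+3\mu(c^c)+KN\log n/n.$$
Finally, (†) for $Y\equiv0$ and $g=\mathbf 1_{c^c}$ gives $\mu(c^c)\le2\mu_n(c^c)+KN\log n/n$. ∎
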